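# Best Possible Higher Order Compositions for Scalar Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The order of a root-finding method is commonly raised by appending evaluations to it. In this study, the largest order that can be reached in this way is determined. The base method may be any deterministic method without memory, of order $p>1$ at simple real zeros, that evaluates $f$ at the current iterate and uses boundedly many other values of $f$ or of derivatives of bounded order. Orders are understood uniformly on bounded classes of smooth functions. The least worst-case error attainable with $r$ further evaluations is shown to equal, up to constant factors, an explicit product of Wronskians. One interpolation scheme, which appends only function values, attains it for every base method. If the base method uses only $f$ and $f'$, then $r=1,2,3,4$ further function values always give order $4p/3$, $14p/5$, $40p/7$ and $104p/9$, and $r\ge5$ values give order $\frac{81}{112}2^rp$. None of these constants can be increased in the class considered, which allows branching. If isolated values of $f'''$ are admitted, one further evaluation may give no more than $p+1$. As an application, the best order after one further evaluation is seven for the third-order methods of Homeier and Traub, but six for the fourth-order method of Jarratt.

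**Keywords:** nonlinear equations; composition; order of convergence; Wronskian; Homeier method; Jarratt method; efficiency

## 1. Introduction

Iterative methods of high order are a standard tool for approximating a simple root $\psi$ of an equation

$$f(x)=0, \tag{1}$$

where $f$ is a smooth real function on an interval $\mathcal D$. Most of them begin with the Newton point

$$y_k=x_k-\frac{f(x_k)}{f'(x_k)},\qquad k=0,1,2,\dots. \tag{2}$$

Many have been found by composition. A base method of order $p$ produces a point $z_k$, and the iteration is completed by

$$x_{k+1}=z_k-\frac{f(z_k)}{S_k},$$

where $S_k$ approximates $f'(z_k)$ and is formed from values that are already known.

Traub [1] showed that $S_k=f'(x_k)$ gives order $p+1$. If $f'(y_k)$ is available, it gives order $p+2$; see Cordero et al. [2]. Grau-Sánchez and Díaz-Barrero [3] composed several classical methods with a modified Newton step costing one function value.

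The fourth-order method of Jarratt [4] is

$$v_k=x_k-\frac23\frac{f(x_k)}{f'(x_k)},\qquad z_k=x_k-\frac{3f'(v_k)+f'(x_k)}{6f'(v_k)-2f'(x_k)}\,\frac{f(x_k)}{f'(x_k)}. \tag{3}$$

It needs one value of $f$ and two of $f'$. Kou and Li [5] raised its order to six with one more value of $f$.

The third-order methods of Homeier [6] and Traub [1] have the same cost. They are, respectively,

$$z_k=x_k-\frac12\left(\frac1{f'(x_k)}+\frac1{f'(y_k)}\right)f(x_k), \tag{4}$$

$$z_k=x_k-\left(\frac32-\frac{f'(y_k)}{2f'(x_k)}\right)\frac{f(x_k)}{f'(x_k)}. \tag{5}$$

Deep and Argyros [7] raised both to order six. Their method GM1 appends one function value to (4) and uses linear interpolation of $f'$. Their method GM2 appends two function values to (5) and uses divided differences.

Kung and Traub [8] constructed methods of order $2^{n-1}$ with $n$ evaluations and conjectured that this order is maximal. Woźniakowski [9] proved the bound for Hermite information, and Colbrook [10] proved it in general; see also Castro Marín [11]. This bound depends only on the total number of evaluations, so it does not distinguish between compositions of (3), (4) and (5). In the other direction, starting an optimal method afresh at $z_k$ gives order $2^{r-1}p$ with $r$ further evaluations, but discards everything that the base method has learned.

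Two questions therefore remain. What is the best composition of a *given* method? How much can be gained for *every* method? We answer them as follows, for the methods and the uniform notion of order in Definitions 1 and 2.

- For every base method of order $p>1$ and every $r$, we give a formula for the best order attainable with $r$ further evaluations of any derivatives. One scheme attains it with function values alone (Theorem 1).
- If the base method uses only $f$ and $f'$, or more generally has no gaps among its derivatives of positive order, the scheme has order $R_rp$, where

$$R_1=\frac43,\quad R_2=\frac{14}5,\quad R_3=\frac{40}7,\quad R_4=\frac{104}9,\qquad R_r=\frac{81}{112}\,2^r\quad(r\ge5). \tag{6}$$

  These constants are the best possible (Theorems 2 and 3).
- With arbitrary values of $f,f',f''$, one further function value still multiplies the order by at least $7/6$. Once $f'''$ is admitted, no factor greater than one can be guaranteed (Theorem 4).

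Several ideas come from earlier work. Measuring information by the functions that it cannot distinguish is the basis of Woźniakowski's order of information [12], which corresponds to $r=0$. Interpolation of least norm is a classical device of optimal recovery [13]. From Colbrook [10] we take the idea of moving the root to a point where certain Wronskians are not small, and the compactness argument used in Lemma 2. The new ingredients are a two-sided law for the effect of one evaluation (Lemma 3) and the estimate (13) that leads to (6). The bound in [10] also holds for a weaker, pointwise notion of order, about which we make no claim.

The paper is arranged as follows. Section 2 collects definitions and auxiliary results. The optimal composition is developed in Section 3, and the sharp guarantees in Section 4. Section 5 applies the results to classical methods. Section 6 gives the conclusions.

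## 2. Preliminaries

We take $\mathcal D=[-1,1]$. For an integer $s\ge2$ and $L\ge1$, let $\mathcal F(s,L)$ consist of the functions $f\in C^s(\mathcal D)$ that satisfy $|f^{(k)}|\le L$ for $0\le k\le s$ and $|f'|\ge1/L$, and that have a zero $\psi$ with $|\psi|\le1-1/L$. We study one iteration, started at $x\neq\psi$, and put $e=|x-\psi|$.

**Definition 1.** *A **method** $M$ first evaluates $f(x)$. It then makes further evaluations $f^{(k)}(t)$, with $t\in\mathcal D$ and $0\le k\le d$, up to a total of at most $n$, and returns a number $M(f,x)$. The integers $n,d\ge1$ are fixed. Every decision, including the output, is an arbitrary function of $x$ and of the values obtained before it. An **$r$-composition** of $M$ is a method that makes all the evaluations of $M$, followed by at most $r$ more, of derivatives of any bounded order.*

**Definition 2.** *A quantity $E(f,x)$ **has order $q$** if there is an $s$ with the following property. For every $L$ there are $C,e_0>0$ such that $|E(f,x)|\le Ce^q$ whenever $f\in\mathcal F(s,L)$ and $0<e<e_0$. A method has order $q$ if $M(f,x)-\psi$ has order $q$.*

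Thus "order $q$" means "order at least $q$". This is the kind of estimate supplied by the usual proofs based on Taylor's formula.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the methods, on $r,s,L$ and on bounds for degrees. They never depend on $f$, $x$ or the positions of the nodes.

Given $M$ and $r$, let $\mathcal P$ be the space of real polynomials of degree at most

$$N=(d+1)n+r+1.$$

The Euclidean norm of the coefficients of $g$ is $\|g\|$, and the maximum of $|g|$ on an interval $J$ is $\|g\|_J$. The Wronskian $W(g_1,\dots,g_m)=\det\big(g_i^{(k-1)}\big)_{k,i=1}^m$ satisfies

$$W(ug_1,\dots,ug_m)=u^m\,W(g_1,\dots,g_m). \tag{7}$$

**Definition 3.** *For a subspace $K\subset\mathcal P$ and $a\in\mathcal D$, put*

$$\delta(K,a)=\max\{|g(a)|:g\in K,\ \|g\|\le1\}.$$

*With $\delta=\delta(K,a)$ and $J=[a-\delta,a+\delta]$, put*

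$$w_j(K,a)=\max\{\|W(g_0,\dots,g_j)\|_J:\ g_i\in K,\ \|g_i\|\le1\},$$

$$\Delta_r(K,a)=w_r\prod_{j=0}^{r-2}w_j^{\,2^{r-2-j}}. \tag{8}$$

*In particular, $\Delta_0=w_0$ and $\Delta_1=w_1$. The **kernel** of a run of a method is the set of $g\in\mathcal P$ with $g^{(k)}(t)=0$ for every value $f^{(k)}(t)$ evaluated in that run.*

Polynomials of norm at most one have bounded derivatives on bounded sets, so $w_0\asymp\delta$. If $\delta=0$, then all $w_j$ vanish.

For $r\ge1$, write $\Delta_r=\prod_{j=0}^rw_j^{\nu_j}$ and $t_+=\max(t,0)$. The identity $\sum_{i=0}^mi2^{m-i}=2^{m+1}-m-2$ gives

$$\sum_j\nu_j=\sum_jj\nu_j=2^{r-1},\qquad\sum_j(j-b)_+\nu_j=2^{r-1-b}\quad(b=0,\dots,r-1). \tag{9}$$

It follows from (8), and from (9) for $r-1$ when $r\geq2$, that

$$\text{replacing each }w_j\text{ by }w_0^{\,j}w_{j+1}\text{ turns }\Delta_{r-1}\text{ into }\Delta_r. \tag{10}$$

**Lemma 1.** *Let $u,u_1,\dots,u_m$ be boundedly many polynomials of bounded degree, and let $J$ be an interval of positive length inside a fixed bounded set.*

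(i) *We have $\|u^{(l)}\|_J\lesssim|J|^{-l}\|u\|_J$. If $J\subset J'$ and $|J'|\lesssim|J|$, then $\|u\|_{J'}\lesssim\|u\|_J$.*

(ii) *There is a point $t\in J$ with $|u_i(t)|\gtrsim\|u_i\|_J$ for all $i$.*

(iii) *If $u=vq$, where $v$ is monic with bounded zeros, then $\|q\|\lesssim\|u\|$.*

(iv) *The Hermite interpolant of a function $g$ at $m+1$ points of $J$, counted with multiplicity, has norm $\lesssim\max_{l\le m}\|g^{(l)}\|_J$.*

**Proof.** For (i) and (ii), map $J$ onto $[-1,1]$. Then (i) is the equivalence of norms in finite dimension. A product of nonzero polynomials is nonzero, so compactness gives $\|\prod u_i\|_J\gtrsim\prod\|u_i\|_J$. A point where $|\prod u_i|$ is largest satisfies (ii). Part (iii) follows by dividing out one linear factor at a time. Part (iv) follows from Newton's form of the interpolant. □

The next lemma says that a Wronskian controls all similar determinants.

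**Lemma 2.** *Let $g_1,\dots,g_m\in\mathcal P$, let $0\le l_1<\dots<l_m$, and let $J$ have positive length. Then*

$$\big\|\det\big(g_i^{(l_k)}\big)\big\|_J\lesssim|J|^{\,m(m-1)/2-\sum_kl_k}\,\|W(g_1,\dots,g_m)\|_J.$$

**Proof.** An affine change of variable reduces the claim to $J=[-1,1]$. Both sides vanish if the $g_i$ are linearly dependent. Otherwise, a change of basis multiplies both sides by the same factor, so we may take the $g_i$ orthonormal. Orthonormal families form a compact set. On this set the left side is bounded, while the right side is continuous and positive, since linearly independent polynomials have a nonzero Wronskian. □

We can now describe the effect of one evaluation.

**Lemma 3.** *Let $\delta=\delta(K,a)>0$ and $J=[a-\delta,a+\delta]$. For a linear functional $\lambda$ on $\mathcal P$, put*

$$u_j=\max\{\|W(g_1,\dots,g_{j+1})\|_J:\ g_i\in K\cap\ker\lambda,\ \|g_i\|\le1\}.$$

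(i) *For every $\lambda$, we have $u_j\gtrsim\delta^jw_{j+1}(K,a)$.*

(ii) *Let $\lambda(g)=g(z)$, where $|z-a|\lesssim\delta$ and $\delta(K,z)\ge\delta/2$. Then $u_j\lesssim\delta^jw_{j+1}(K,a)$.*

**Proof.** (i) Assume that $w_{j+1}>0$, and take $g_0,\dots,g_{j+1}$ attaining it. By Hadamard's inequality, replacing them by an orthonormal basis of their span does not decrease $|W|$. Choose this basis with $g_1,\dots,g_{j+1}\in\ker\lambda$. Expansion along the first column gives

$$W(g_0,\dots,g_{j+1})=\sum_{l=0}^{j+1}(-1)^lg_0^{(l)}D_l,$$

where $D_l$ is the determinant formed from $g_1,\dots,g_{j+1}$ with the derivative orders $\{0,\dots,j+1\}\setminus\{l\}$. Lemma 2 gives $\|D_l\|_J\lesssim\delta^{l-j-1}u_j$. Since $\|g_0\|_J\lesssim\delta$, Lemma 1(i) gives $\|g_0^{(l)}\|_J\lesssim\delta^{1-l}$. Hence $w_{j+1}\lesssim\delta^{-j}u_j$.

(ii) Take $g_0,\dots,g_{j+1}$ in the unit ball of $K$, with $|g_0(z)|\ge\delta/2$ and $g_i(z)=0$ for $i\ge1$. For orders $l_1<\dots<l_{j+1}$, let $D$ be the corresponding determinant of $g_1,\dots,g_{j+1}$.

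If $l_1=0$, then $D(z)=0$. Otherwise, $g_0(z)D(z)$ is the value at $z$ of the determinant of $g_0,\dots,g_{j+1}$ with orders $0,l_1,\dots,l_{j+1}$. Apply Lemma 2 on the smallest interval containing $J$ and $z$, use Lemma 1(i), and divide by $|g_0(z)|$. This yields

$$|D(z)|\lesssim\delta^{\,j+j(j+1)/2-\sum_kl_k}\,w_{j+1}.$$

The $m$-th derivative of $W=W(g_1,\dots,g_{j+1})$ is a sum of boundedly many such determinants with $\sum_kl_k=j(j+1)/2+m$. Therefore $|W^{(m)}(z)|\lesssim\delta^{j-m}w_{j+1}$ for every $m$. The finite Taylor expansion of $W$ about $z$ gives $\|W\|_J\lesssim\delta^jw_{j+1}$. □

## 3. Development of the Optimal Composition

Let $M$ be a method of order $p>1$. After running $M$ from $x$, perform the following steps for $i=0,1,\dots,r$:

$$\begin{aligned}
P_i&=\text{the polynomial of least norm in }\mathcal P\text{ that matches all values}\\
&\qquad\text{obtained by }M\text{ and the values }f(z_0),\dots,f(z_{i-1}),\\
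z_i&=\text{the real zero of }P_i\text{ nearest to }x.
\end{aligned} \tag{11}$$

The new iterate is $z_r$. The scheme uses $r$ further values of $f$ and no further derivatives. It needs neither the order of $M$ nor the unique solvability of an interpolation problem of minimal degree.

**Theorem 1.** *Let $M$ have order $p>1$, let $r\ge1$, and let $s$ be sufficiently large. Let $f\in\mathcal F(s,L)$, let $e$ be sufficiently small, and let $K$ be the kernel of the run of $M$ on $f$ from $x$.*

(a) *The scheme (11) is well defined, and $|z_r-\psi|\lesssim\Delta_r(K,\psi)$.*

(b) *For every $r$-composition $\widetilde M$ of $M$, there is a function $\tilde f\in\mathcal F(s,2L)$, with zero $\tilde\psi$, on which $M$ obtains the same values as on $f$ and*

$$|\widetilde M(\tilde f,x)-\tilde\psi|\gtrsim\Delta_r(K,\psi).$$

(c) *For every $q$, the following are equivalent: some $r$-composition of $M$ has order $q$; the quantity $\Delta_r(K,\psi)$ has order $q$; the scheme (11) has order $q$.*

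**Proof.** We begin with (b), and may assume that $\Delta_r(K,\psi)>0$. Fix $\eta\in(0,1)$ so small that adding a member of $\mathcal P$ of norm at most $(r+1)\eta$ to a member of $\mathcal F(s,L)$ gives a member of $\mathcal F(s,2L)$.

We construct functions $f_i$ with zeros $\psi_i$, starting from $f_0=f$, such that

$$f_i-f\in K,\qquad\|f_i-f\|\le i\eta,\qquad\Delta_{r-i}(K_i,\psi_i)\gtrsim\Delta_r(K,\psi).$$

Here $K_i$ is the kernel of the evaluations of $M$ together with the first $i$ evaluations appended by $\widetilde M$ on $f_i$.

Suppose that $f_i$ has been found. Then $\delta_i=\delta(K_i,\psi_i)>0$. Choose $g\in K_i$ with $\|g\|=1$ and $g(\psi_i)=\delta_i$. The functions $f_i\pm\eta g$ take the values $\pm\eta\delta_i$ at $\psi_i$. By continuity, the zeros of the functions $f_i+\theta g$, $|\theta|\le\eta$, cover the interval $I$ with centre $\psi_i$ and radius $\eta\delta_i/(2L)$.

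Let $i<r$. All these functions have given the same values so far, so $\widetilde M$ next evaluates the same functional $\lambda$ on each of them. If it stops, put $\lambda=0$. Set $K_{i+1}=K_i\cap\ker\lambda$.

For each $j<r-i$, Lemma 3(i) supplies a Wronskian of $j+1$ members of the unit ball of $K_{i+1}$ whose maximum modulus on $[\psi_i-\delta_i,\psi_i+\delta_i]$ is $\gtrsim\delta_i^jw_{j+1}(K_i,\psi_i)$. By Lemma 1(i) and (ii), all these lower bounds hold at a common point $\psi_{i+1}\in I$. Let $f_{i+1}=f_i+\theta g$ have this zero. Then

$$w_j(K_{i+1},\psi_{i+1})\gtrsim\delta_i^jw_{j+1}(K_i,\psi_i),$$

and (10) completes the induction step.

For $i=r$, the two functions $f_r\pm\eta g$ receive the same output. The distance between their zeros is $\gtrsim\delta_r\gtrsim\Delta_r(K,\psi)$. One of them therefore satisfies (b).

Since $\tilde f(x)=f(x)$, we have $|x-\tilde\psi|\asymp e$. Consequently, if $\widetilde M$ has order $q$, then so does $\Delta_r(K,\psi)$. The same argument, applied to $M$ with no appended evaluations, gives

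$$\delta(K,\psi)\lesssim e^p. \tag{12}$$

We turn to (a). Every $g\in K$ vanishes at $x$. By (12) and the mean value theorem,

$$|g'(t)|\lesssim\gamma\|g\|\quad\text{for }g\in K,\ |t-\psi|\le3e,\qquad\text{where }\gamma=e^{p-1}+e\to0.$$

Suppose that $z_0,\dots,z_{i-1}\in\mathcal D$ have been defined. We now write

$$K_i=\{g\in K:g(z_0)=\dots=g(z_{i-1})=0\},\qquad\delta_i=\delta(K_i,\psi).$$

Let $H_i$ interpolate $f$ with multiplicity $d+1$ at the nodes of $M$, simply at $z_0,\dots,z_{i-1}$, and doubly at $\psi$. There are at most $N+1$ conditions, so $H_i\in\mathcal P$, and $\|H_i\|\lesssim1$ by Lemma 1(iv). Hence $P_i$ exists, $\|P_i\|\lesssim1$, and $P_i-H_i\in K_i$. It follows that

$$|P_i(\psi)|\lesssim\delta_i,\qquad|P_i'(t)-f'(\psi)|\lesssim\gamma\quad(|t-\psi|\le3e).$$

For small $e$, the polynomial $P_i$ thus has exactly one zero within $3e$ of $\psi$. Its distance from $\psi$ is $\lesssim\delta_i\lesssim e^p$, so it is the zero nearest to $x$. This defines $z_i\in\mathcal D$ and proves $|z_i-\psi|\lesssim\delta_i$.

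The numbers $\delta_i$ are nonincreasing. If one of them vanishes, then $z_r=\psi$. Otherwise, the bound on $g'$ gives

$$\delta(K_i,z_i)\ge\delta_i-O(\gamma\delta_i)\ge\delta_i/2.$$

Lemma 3(ii) and $\delta_{i+1}\le\delta_i$ now give $w_j(K_{i+1},\psi)\lesssim\delta_i^jw_{j+1}(K_i,\psi)$. By (10),

$$|z_r-\psi|\lesssim\Delta_0(K_r,\psi)\lesssim\Delta_1(K_{r-1},\psi)\lesssim\dots\lesssim\Delta_r(K,\psi).$$

This proves (a). Part (c) follows from (a) and (b), since (11) is itself an $r$-composition. □

In particular, appended derivative values never give a higher order than the same number of appended function values.

The zeros in (11) need not be computed exactly. To retain order $q$, it suffices to take $\lceil\log_2\max(q,2)\rceil$ Newton steps on $P_i$ from $x$. Indeed, put $Q=\max(q,2)$. If $\delta_i\ge e^Q$ for all $i\le r$, the proof is unchanged. Otherwise $\delta_r<e^Q$, and the final error is $O(e^Q)$.

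## 4. Development of Sharp Order Guarantees

We call a method **gap-free** if every run that evaluates $f^{(k)}(t)$ with $k\ge2$ also evaluates $f^{(k-1)}(t)$. A value $f'(t)$ need not be accompanied by $f(t)$. Every method that uses only $f$ and $f'$ is gap-free, as are the methods of Halley and Chebyshev.

**Theorem 2.** *Let $M$ be a gap-free method of order $p>1$, and let $r\ge1$. Then the composition (11) has order $R_rp$, with $R_r$ given by (6).*

**Proof.** At each node, the evaluated derivative orders form a set $\{0,\dots,m-1\}$ or a set $\{1,\dots,m\}$. Let $\pi$ and $\omega$ be the monic polynomials whose zeros are the nodes of the first and second kind, respectively, with multiplicity $m$. They are coprime, and

$$K=\{g\in\mathcal P:\ \pi\mid g,\ \omega\mid g'\}.$$

Put $\delta=\delta(K,\psi)$, $J=[\psi-\delta,\psi+\delta]$, $A=\|\pi\|_J$ and $B=\|\omega\|_J$. We may assume that $0<\delta<1$. We claim that

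$$AB^2\lesssim\delta,\qquad w_j\lesssim\delta\,B^{j-1}\min(B,A^j)\quad(j\ge1). \tag{13}$$

The first bound follows from Lemma 1(ii), since $\pi\omega^2$ lies in $K$ and has bounded norm.

For the second, take $g_0,\dots,g_j$ in the unit ball of $K$. By continuity, it suffices to estimate their Wronskian at a point $\zeta\in J$ that is not a node. Number the polynomials so that $|g_0(\zeta)|$ is largest. We may assume that it is nonzero. Put

$$h_i=g_i-\frac{g_i(\zeta)}{g_0(\zeta)}\,g_0\qquad(1\le i\le j).$$

Then $h_i\in K$, $\|h_i\|\le2$ and $h_i(\zeta)=0$. Hence

$$|W(g_0,\dots,g_j)(\zeta)|=|g_0(\zeta)|\,|W(h_1',\dots,h_j')(\zeta)|\lesssim\delta\,|W(h_1',\dots,h_j')(\zeta)|. \tag{14}$$

We estimate the last Wronskian in two ways. First, it is divisible by $\omega^j$ in view of (7), so it is $O(B^j)$ at $\zeta$ by Lemma 1(iii).

Second, write $h_i=(t-\zeta)k_i$. Since $h_i^{(l)}(\zeta)=l\,k_i^{(l-1)}(\zeta)$, we have

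$$W(h_1',\dots,h_j')(\zeta)=j!\,W(k_1,\dots,k_j)(\zeta).$$

The polynomial $W(h_1,\dots,h_j)=(t-\zeta)^jW(k_1,\dots,k_j)$ is divisible by $\pi^j$. It is also divisible by $\omega^{j-1}$, because each cofactor of its first row is, up to sign, a Wronskian of $j-1$ of the $h_i'$. As $\zeta$ is not a node, $\pi^j\omega^{j-1}$ divides $W(k_1,\dots,k_j)$. Lemma 1(iii) gives the bound $O(A^jB^{j-1})$, and (13) follows.

It remains to optimize (13). After dividing $A$ and $B$ by a constant, we may assume that $A,B\le1$ and $AB^2\le\delta$. The bounds for $w_j$ are nondecreasing in $A$ and $B$, so we may enlarge these numbers within $[0,1]$ until $AB^2=\delta$. Then $B=\delta^\beta$ and $A=\delta^{1-2\beta}$ for some $\beta\in[0,\frac12]$. For every $j\ge0$ we obtain

$$w_j\lesssim\delta^{\tau_j(\beta)},\qquad\tau_j(\beta)=1+j\beta+\big(j-(2j+1)\beta\big)_+.$$

Thus $\Delta_r\lesssim\delta^{\Phi(\beta)}$, where $\Phi=\sum_j\nu_j\tau_j$.

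Put $\beta_b=b/(2b+1)$. The function $\Phi$ is linear between consecutive points $\beta_0,\dots,\beta_r$ and increases beyond $\beta_r$. Its minimum is therefore attained at one of these points. There,

$$\tau_j(\beta_b)=1+\frac{jb+(j-b)_+}{2b+1}, \tag{15}$$

and (9) gives

$$\Phi(\beta_b)=2^{r-1}\left(1+\frac{b+2^{-b}}{2b+1}\right)\quad(b<r),\qquad\Phi(\beta_r)=2^{r-1}\left(1+\frac r{2r+1}\right).$$

For $b=0,\dots,4$, the first fraction equals $1,\frac12,\frac9{20},\frac{25}{56},\frac{65}{144}$, and for $b\ge5$ it exceeds $\frac5{11}$. Its least value is $\frac{25}{56}$, which lies between $\frac49$ and $\frac5{11}$. The minimum of $\Phi$ is therefore attained at $\beta_b$ with

$$b=r\quad(r\le4),\qquad b=3\quad(r\ge5), \tag{16}$$

and it equals $R_r$. By (12), $\Delta_r\lesssim\delta^{R_r}\lesssim e^{R_rp}$. Theorem 1 completes the proof. □

The extremal base methods place their derivative values at $b$ Gauss–Legendre nodes.

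**Theorem 3.** *Let $r\ge1$, and let $b$ be given by (16). For every $p\ge2b+1$ there is a method of order $p$, using only $f$ and $f'$, none of whose $r$-compositions has order greater than*

$$R_rp+2^r(2b+r+2).$$

*If $p=2b+1$, none has order greater than $R_rp$. Hence $R_r$ cannot be increased, even if only large $p$ are considered.*

**Proof.** Put $\xi=x-f(x)$. Let $h=f(x)$ if $p=2b+1$, and $h=|f(x)|^{p/(2b+1)}$ otherwise. Put $z=\xi+h$, so that $z=x$ in the first case. Let $y_1,\dots,y_b$ be the Gauss–Legendre nodes of the interval between $\xi$ and $z$.

The method evaluates $f(z)$ and $f'(y_1),\dots,f'(y_b)$. If $f(z)=h$ and every $f'(y_i)=1$, it returns $\xi$. Otherwise, it returns the result of $\lceil\log_2p\rceil$ Newton steps from $x$. In the first branch, the error formula for Gauss quadrature gives

$$f(\xi)=f(z)-\int_\xi^zf'(t)\,dt=O(|h|^{2b+1})=O(e^p).$$

The method therefore has order $p$.

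Now take $f(t)=t$ and $x=e>0$. The first branch applies, with $\xi=\psi=0$ and $z=h$. Put $\omega(t)=\prod_i(t-y_i)=h^b\ell(t/h)$, where $\ell$ is the monic Legendre polynomial of degree $b$ on $[0,1]$. For $0\le j\le r$, put $m=\max(j,b)$ and

$$g_0(t)=\int_z^t\omega(u)u^m\,du,\qquad g_i(t)=\int_z^t\omega(u)u^{i-1}\,du\quad(1\le i\le j).$$

These polynomials have bounded norm and vanish at $z$, and their derivatives vanish at the $y_i$. The derivatives of $g_0$ of orders $1,\dots,j$ vanish at $0$. By (7),

$$|W(g_0,\dots,g_j)(0)|\asymp|g_0(0)|\,|\omega(0)|^j. \tag{17}$$

We have $\ell(0)\ne0$. Since $m\ge b$, Rodrigues' formula and integration by parts show that $\int_0^1\ell(u)u^m\,du\ne0$. By (15), the right side of (17) is comparable to

$$h^{b+m+1+jb}=e^{p\tau_j(\beta_b)}.$$

If $p=2b+1$, then $z=x$ and all $g_i$ belong to $K$. Hence $\Delta_r\gtrsim e^{R_rp}$.

If $p>2b+1$, put $G(t)=(t-z)\omega(t)^2t^{r+1}$, which belongs to $\mathcal P$. Since $h=o(e)$, we have $|G(x)|\asymp e^{2b+r+2}$. The polynomials $G(x)g_i-g_i(x)G$ belong to $K$ and have bounded norm. Their Wronskian at $0$ is $G(x)^{j+1}W(g_0,\dots,g_j)(0)$. By (9),

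$$\Delta_r\gtrsim e^{R_rp+2^r(2b+r+2)}.$$

In both cases, the assertion follows from Theorem 1(c). □

**Remark 1.** The methods in Theorem 3 branch, but nearly the same loss occurs for classical methods. Suppose that $M$ uses only $f(x)$ and $k$ values of $f'$. Suppose also that, for some admissible $f\in C^\infty(\mathcal D)$, the derivative nodes stay at distance $\gtrsim e$ from $\psi$. Let $\omega$ be the monic polynomial with these $k$ zeros, and take

$$g_0=\int_x^t\omega(u)^2(u-\psi)^j\,du,\qquad g_i=\int_x^t\omega(u)(u-\psi)^{i-1}\,du.$$

Since $\omega$ is monic, scaling gives $|g_0(\psi)|\gtrsim e^{2k+j+1}$. As in (17), $w_j\gtrsim e^{2k+1+j(k+1)}$. Hence no $r$-composition has order greater than $(3k+2)2^{r-1}$.

Brent's methods of order $p=2k$ [14], whose derivative nodes are asymptotic to Gauss–Radau nodes with fixed endpoint $x$, are of this kind. For them the bound is $(\frac34p+1)2^r$. For $r\ge5$, its leading constant exceeds $R_r$ only by the factor $28/27$.

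The next theorem shows what remains when gaps are allowed.

**Theorem 4.** (a) *Let $M$ have order $p>1$ and use arbitrary values of $f$, $f'$ and $f''$. Then (11) with $r=1$ has order $7p/6$.*

(b) *For every integer $p\ge4$ there is a method of order $p$, using $f$, $f'$ and $f'''$, none of whose $1$-compositions has order greater than $p+1$.*

**Proof.** (a) Let $X,Y,Z$ be the sets of nodes for $f,f',f''$. For a finite set $S$, write $\pi_S(t)=\prod_{u\in S}(t-u)$. We may assume that $\delta>0$. Let $\zeta\in J$ not be a node, and let $h\in K$ satisfy $\|h\|\le2$ and $h(\zeta)=0$. Put $\sigma=|h'(\zeta)|$. The estimate (14) did not use the absence of gaps. It therefore suffices to prove $\sigma^6\lesssim\delta$, since then $\Delta_1=w_1\lesssim\delta^{7/6}$.

We have $(t-\zeta)\pi_X\mid h$ and $\pi_Y\mid h'$. Hence $\sigma\lesssim|\pi_X(\zeta)|$ and $\sigma\lesssim|\pi_Y(\zeta)|$.

Let $\rho$ be the distance from $\zeta$ to the nonempty set $X\cup Y$. By Rolle's theorem, $h'$ vanishes within distance $\rho$ of $\zeta$. Thus $|h''|\ge\sigma/\rho\gtrsim\sigma$ somewhere within that distance. Since $\pi_Z\mid h''$,

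$$\sigma\lesssim\prod_{u\in Z}\max(\rho,|u-\zeta|).$$

Choose $\rho'\in\{\rho/2,\dots,\rho/2^{n+1}\}$ so that no point of $Z$ has its distance from $\zeta$ in $(\rho',2\rho']$. Let $Z_0$ consist of the $m$ points of $Z$ within distance $\rho'$, and put $Z_1=Z\setminus Z_0$. Then $\sigma\lesssim\rho^m|\pi_{Z_1}(\zeta)|$.

The zeros of $U=\pi_X\pi_Y^2\pi_{Z_1}^3$ are at distance at least $2\rho'$ from $\zeta$. Consequently,

$$|(1/U)^{(l)}(t)|\lesssim\rho^{-l}/|U(\zeta)|\qquad(|t-\zeta|\le\rho',\ l\le3m).$$

Let $k$ interpolate $1/U$ simply at $\zeta$ and triply at the points of $Z_0$. The polynomial $g=Uk$ has degree at most $3n$ and satisfies $g(\zeta)=1$. It belongs to $K$, because $U\mid g$ and $g-1$ has triple zeros on $Z_0$. Lemma 1(iv) gives $\|g\|\lesssim\rho^{-3m}/|U(\zeta)|$. Therefore

$$\delta\gtrsim\rho^{3m}|U(\zeta)|\gtrsim\sigma\cdot\sigma^2\cdot\sigma^3.$$

(b) Put $h=f(x)$ and $\xi=x-h$. Evaluate $f'(\xi+h/2)$ and $f'''(\xi+ih)$ for $i=2,\dots,p-2$. If the first value is $1$ and the others are $0$, return $\xi$. Otherwise, take $\lceil\log_2p\rceil$ Newton steps from $x$. In the first branch, $f'''=O(|h|^{p-3})$ between $\xi$ and $x$, so the midpoint rule gives $f(\xi)=O(|h|^p)$. The method has order $p$.

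Take $f(t)=t$ and $x=h=e$. Then $g_1=t(t-h)$ belongs to $K$. So does a polynomial $g_0$ of bounded norm with

$$g_0'''=\prod_{i=2}^{p-2}(t-ih),\qquad g_0(h)=g_0'(h/2)=0.$$

The remainder formula of the midpoint rule gives $|g_0(0)|\ge h^p/24$. Hence

$$\Delta_1\gtrsim|W(g_0,g_1)(0)|=h|g_0(0)|\gtrsim e^{p+1},$$

and Theorem 1(c) applies. □

## 5. Testing on Classical Methods

In this section, formula (8) is evaluated for particular base methods. All orders stated are exact and do not come from numerical experiments.

Suppose first that the information is of Hermite type, so that $K$ consists of the multiples of a polynomial $\pi$. By (7), $w_j\asymp\|\pi\|_J^{j+1}\asymp\delta^{j+1}$. By (9), $\Delta_r\asymp\delta^{2^r}$, where $\delta\asymp|\pi(\psi)|$. This recovers the familiar doubling of the order [8,9]. The methods (3)–(5) behave differently.

**Theorem 5.** *Let $r\ge1$. The largest order of an $r$-composition of Homeier's method (4), or of Traub's method (5), is $7\cdot2^{r-1}$. For Jarratt's method (3), it is $6$ if $r=1$ and $13\cdot2^{r-2}$ if $r\ge2$.*

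**Proof.** Each method evaluates $f(x)$, $f'(x)$ and $f'(y)$ for some $y\ne x$. Put $v=t-y$ and $\mu=(y-x)/2$. The members of $K$ are the polynomials

$$g=(t-x)^2\big(c\,(v-\mu)+v^2q(t)\big),$$

where $c$ is a constant, $q$ is a polynomial, and $|c|+\|q\|\lesssim\|g\|$.

In a Wronskian of $j+1$ members of the unit ball of $K$, column operations with bounded multipliers leave $c\ne0$ in at most one column. Factor out $(t-x)^2v^2$ by (7), and expand along that column, using

$$\frac{d^l}{dv^l}\,\frac{v-\mu}{v^2}=(-1)^l\,l!\,\frac{v-(l+1)\mu}{v^{l+2}}.$$

This gives

$$|W(g_0,\dots,g_j)(t)|\lesssim|t-x|^{2j+2}|v|^j(|v|+|\mu|). \tag{18}$$

For the particular choice $g_0=(t-x)^2(v-\mu)$ and $g_i=(t-x)^2v^{i+1}$, $1\le i\le j$, the Wronskian is a fixed nonzero multiple of

$$(t-x)^{2j+2}v^j\big(v-(j+1)\mu\big). \tag{19}$$

For (4) and (5), we have $\delta\lesssim e^3$, $|\mu|\asymp e$ and $|v|\lesssim e^2$ on $J$. By (18), $w_j\lesssim e^{4j+3}$. If $f''(\psi)\ne0$, then (19) at $t=\psi$ shows that this exponent is exact. By (9), the exponent of $\Delta_r$ is $7\cdot2^{r-1}$.

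For (3), both $\mu$ and $\psi-y$ equal $(\psi-x)/3+O(e^2)$. Hence (18) and (19) give $w_j\asymp e^{3j+3}$ for $j\ge1$. Moreover, $w_0\asymp e^4$, by (12) and because $(t-x)^2v^2\in K$. The exponent of $\Delta_r$ is $6$ for $r=1$ and $6\cdot2^{r-1}+2^{r-2}$ for $r\ge2$. Theorem 1(c) completes the proof. □

The results are collected in Table 1.

**Table 1.** Largest order attainable by appending $r$ evaluations.

| Base method | Evaluations | Order | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|---|
| Newton | 2 | 2 | 4 | 8 | 16 |
| Halley | 3 | 3 | 6 | 12 | 24 |
| Ostrowski | 3 | 4 | 8 | 16 | 32 |
| Homeier (4), Traub (5) | 3 | 3 | 7 | 14 | 28 |
| Jarratt (3) | 3 | 4 | 6 | 13 | 26 |

The sixth order of Kou and Li [5] is thus the best possible for its base method. The third-order methods (4) and (5) are better bases than the fourth-order method (3), although all three have the same cost. With the bases and costs of GM1 and GM2, the attainable orders are seven and fourteen, respectively.

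Order seven has a short explicit realization. Let $y$ be the Newton point (2), and let $z$ be given by (4) or (5). Let $Q$ be the quadratic Hermite interpolant of $f$ at $x,x,z$, and put

$$\begin{aligned}
P(t)&=Q(t)+c\,(t-x)^2(t-z),& c&=\frac{f'(y)-Q'(y)}{(y-x)(3y-x-2z)},\\
x^+&=z-u-\frac{P''(z)}{2P'(z)}\,u^2,& u&=\frac{f(z)}{P'(z)}.
\end{aligned} \tag{20}$$

When based on (4), this method uses exactly the same four values as GM1.

**Theorem 6.** *Let $f$ be sufficiently smooth, and put $\varepsilon=x-\psi$ and $a_k=f^{(k)}(\psi)/(k!f'(\psi))$. Then (20) satisfies*

$$x^+-\psi=2\kappa a_2a_4\,\varepsilon^7+O(\varepsilon^8),$$

*where $\kappa=a_3/2$ for (4) and $\kappa=2a_2^2+a_3/2$ for (5).*

**Proof.** We have $y-\psi=a_2\varepsilon^2+O(\varepsilon^3)$ and $z-\psi=\kappa\varepsilon^3+O(\varepsilon^4)$; see [7]. Write $f-Q=(t-x)^2(t-z)\varphi(t)$, where $\varphi(t)=f[x,x,z,t]$. Differentiation at $y$ gives

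$$c=\varphi(y)+\varphi'(y)\frac{(y-x)(y-z)}{3y-x-2z}=\varphi(\psi)+2f'(\psi)a_2a_4\varepsilon^2+O(\varepsilon^3).$$

Consequently,

$$P(\psi)=(\psi-x)^2(\psi-z)\big(c-\varphi(\psi)\big)=-2f'(\psi)\kappa a_2a_4\varepsilon^7+O(\varepsilon^8).$$

The coefficients of $P$ are bounded, and $P'(\psi)=f'(\psi)+O(\varepsilon)$. Thus $P$ has a zero at $\psi+2\kappa a_2a_4\varepsilon^7+O(\varepsilon^8)$. The last line of (20) is a Chebyshev step for $P$, started within $O(\varepsilon^3)$ of this zero. It reaches the zero up to $O(\varepsilon^9)$. □

The efficiency index of (20) is $7^{1/4}\approx1.627$, compared with $6^{1/4}\approx1.565$ for GM1.

## 6. Conclusions

For scalar methods without memory, with order measured uniformly, the best composition of a given base method has been determined. Its order is that of the Wronskian product (8), and the scheme (11) attains it without further derivatives. For gap-free base methods, $r$ further function values multiply the order by at least $R_r$, and this constant is sharp. A multiplicative guarantee for one further value persists with arbitrary second derivatives and fails with third derivatives.

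Only evaluations have been counted, and arithmetic has been assumed exact. The constant $7/6$ in Theorem 4 is not claimed to be sharp. The best constants for base methods given by a single rational formula, without branching, have not been determined and may be somewhat larger than those in (6).
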